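# The Size of a Decomposition of Dynkin's Game Value into Two One-Player Values on a Finite Transient Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the look-ahead regions are closed, Yasuda's formula splits the value of Dynkin's game into two one-player terms. We ask what such a splitting costs without closedness. For a finite transient Markov chain with $n$ states, we seek one maximal and one minimal stopping problem, on fixed auxiliary chains and with rewards affine in those of the game, whose values add up to the game value for all ordered rewards. The least total number of auxiliary states is shown to lie between $2^{\ell-1}$ and $4n(6n/\ell)^{2\ell}$, where $\ell$ is the largest number of leaves of a tree of transitions rooted at the initial state. For a random walk with a fixed, finitely supported step law, killed outside a symmetric interval, this number is polynomial if all nonzero steps have the same length, and exponential otherwise.

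**Keywords**—Dynkin's game, Optimal stopping, Decomposition of the value, Look-ahead rule, Potential operator.

## 1. INTRODUCTION AND SUMMARY

Consider a Markov chain $\{X_t;\,t\ge0\}$ on a set $S$ of $n\ge2$ states, all accessible from the initial state $o$. Its transition matrix $P$ is substochastic with $P^t\to0$, as is the case under discounting or with a finite horizon. Write $\mathbb N=\sum_tP^t$ for the potential operator. Two rewards $\varphi\le\psi$ are given. Player I chooses a stopping time $\tau$ and Player II a stopping time $\sigma$. Player I receives $\varphi(X_\tau)$ from Player II if $\tau\le\sigma$, and $\psi(X_\sigma)$ otherwise. Nothing is paid if the chain dies first. The value of this game [1,2] is the unique solution of

$$v=\operatorname{med}(\varphi,Pv,\psi),\tag{1.1}$$

where med denotes the middle one of three numbers.

Yasuda [3] studied the game, for a countable stochastic matrix, through the One-step Look Ahead regions $B_1=\{P\varphi\le\varphi\}$ and $B_2=\{P\psi\ge\psi\}$. If the chain cannot leave either region, and some conditions at infinity hold, then on the remaining set $C$

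$$v=\mathbb N_C[P_{B_1}\varphi]+\mathbb N_C[P_{B_2}\psi].\tag{1.2}$$

Here $P_Bf=P(\mathbf 1_Bf)$, and $\mathbb N_C$ is the potential operator of the chain killed outside $C$. He obtained the same formula for closed $k$-step regions, and interpreted the two terms as the values of a maximal and a minimal stopping problem which are solved separately.

We ask whether this splitting survives without closedness. For a single pair of rewards the question is empty, so we look for one formula that is valid for all $z=(\varphi,\psi)$:

$$v(o;z)=\sup_\tau E[f_z(Y_\tau)]+\inf_\sigma E[g_z(Y'_\sigma)].\tag{1.3}$$

The finite transient chains $Y,Y'$ and their initial laws may depend on $P$ and $o$, but not on $z$. The rewards $f_z,g_z$ are affine in $z$, and not stopping pays zero. We call (1.3) a *decomposition*, and the total number of states of $Y$ and $Y'$ its *size*. Any finite linear combination of such one-player values has this form, with the same total number of states. In the language of finance, (1.3) prices a game option by long and short positions in American options.

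Let $\kappa$ be the least size of a decomposition. Let $\ell$ be the largest number of leaves of a directed tree rooted at $o$ in the graph of positive transitions. We prove that, for every chain as above,

$$2^{\ell-1}\le\kappa\le4n\left(\frac{6n}{\ell}\right)^{2\ell}.\tag{1.4}$$

Thus the transition graph alone determines $\log(2\kappa)$ up to a factor $O(\log(2n/\ell))$. Birth and death chains have decompositions of polynomial size. A walk with steps $+1$ and $+2$, or a game with only two stages, needs exponential size.

The earlier reductions of the general game to one-player problems are of another kind. Bismut [4] writes $v$ as a sum of two stopping values, each of which has the other in its reward; see Martyr [5] for the relation to optimal switching. Le [6] solves a sequence of one-player problems, each built from the solution of the preceding one, with fewer than $n^2$ linear systems in all. Our lower bound therefore concerns uncoupled formulas, and not the difficulty of computing $v$.

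The mere finiteness of $\kappa$ follows from the representation of piecewise linear functions as differences of convex ones [7]. Representations with few linear pieces are studied in [8], but a stopping value can have exponentially more pieces than states. On acyclic chains, stopping values are essentially the input convex networks of [9], for which depth lower bounds are proved in [10]. Formula (1.3) allows both cycles and cancellation between the two terms. We know of no earlier study of the size of (1.3).

Section 2 fixes the notation. Section 3 derives the lower bound from the convexity of the set of rewards for which a single player stops at a given state. Section 4 proves the upper bound by expressing the equilibrium conditions as signed sums of one-step conditions. Section 5 treats random walks and the sharpness of (1.4). It also gives a chain for which exponential size is needed even when all the look-ahead regions of [3] are prescribed.

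## 2. REGIONS AND PATTERNS

The following is in force throughout.

**ASSUMPTION 2.1.**

(1) *$S$ has $n\ge2$ elements, and $P$ is substochastic with $P^t\to0$.*

(2) *Every state is accessible from $o$.*

(3) *The rewards range over $\Omega=\{z=(\varphi,\psi)\in\mathbb R^{2n};\ \varphi\le\psi\}$.*

A *region* is a set $C\subset S$ each of whose states can be reached from $o$ by a path in $C$. Its *boundary* $\partial C$ consists of the states outside $C$ which can be entered from $C$ in one step. We admit the empty region, with $\partial\emptyset=\{o\}$, and write $\bar C=C\cup\partial C$. A region is determined by its boundary, since it is the set of states reachable from $o$ without meeting that boundary. Put

$$\ell=\max_C|\partial C|,\qquad r=\text{the number of nonempty regions}.\tag{2.1}$$

This is the $\ell$ of Section 1. Indeed, the inner vertices of a rooted tree form a region whose boundary contains the leaves. Conversely, $\partial C$ can be attached as leaves to a spanning tree of $C$. There are regions of every cardinality, so $r\ge n$.

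A *pattern* $p=(C,A,B)$ is a region together with a partition $\partial C=A\cup B$. If Player I stops on $A$ and Player II on $B$, the expected payoff is the linear form

$$L_p(z)=\mathbb N_C[P_A\varphi+P_B\psi](o).\tag{2.2}$$

For $C=\emptyset$ this is to be read as $\varphi(o)$ or $\psi(o)$.

We also need the game with prescribed values on a set $D\subset S$. For a function $h$ on $D$, let $U[h]$ be the solution of

$$u=h\ \text{ on }D,\qquad u=\operatorname{med}(\varphi,Pu,\psi)\ \text{ off }D.\tag{2.3}$$

**LEMMA 2.1.**

(1) *Equation (2.3) has exactly one solution. It is continuous in $(z,h)$ and nondecreasing in $h$.*

(2) *Let $e\notin D$ and $b^*=U[h](e)$. Let $u_b$ be the solution when the value $b$ is also prescribed at $e$. Then $u_{b^*}=U[h]$, and for $b\in[\varphi(e),\psi(e)]$ with $b\ne b^*$,*

$$Pu_b(e)>b\iff b<b^*.$$

PROOF. (1) The right-hand side of (2.3) defines a monotone map $\Phi$ with $|\Phi u-\Phi u'|\le P|u-u'|$. Since $P\mathbb N1=\mathbb N1-1$, it is a contraction for the norm $\max(|u|/\mathbb N1)$, uniformly in $(z,h)$. The assertions follow by iteration.

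(2) Uniqueness gives $u_{b^*}=U[h]$. For $b<b'$, the function $\delta=u_{b'}-u_b\ge0$ satisfies $\delta\le P\delta$ off $e$. If this also held at $e$, then $\delta\le P^t\delta\to0$, contrary to $\delta(e)>0$. Hence $b-Pu_b(e)$ is strictly increasing in $b$. If $\varphi(e)\le b<b^*$, the equation at $e$ gives $b^*\le Pu_{b^*}(e)$, and so $b<Pu_b(e)$. The case $b^*<b\le\psi(e)$ is symmetric. ∎

REMARK. One cannot require that $f_z$ depend only on $\varphi$ and $g_z$ only on $\psi$. Take $y\ne o$ and $\varphi(y),\psi(o)>0$, with all other values of $\varphi$ very negative and all other values of $\psi$ very large. Then $v(o)=\min\{\psi(o),c\,\varphi(y)\}$, where $c>0$ is the probability of reaching $y$. This is not a function of $\varphi$ plus a function of $\psi$.

## 3. LOWER BOUND FOR THE SIZE

In this section all patterns have $C\ne\emptyset$. Put

$$\xi_p(z)=L_p(z)-\varphi(o).$$

This linear form is nonzero, because $L_p$ does not involve $\varphi(o)$. We shall construct many rewards at which $v(o;\cdot)$ has a kink, and show that one auxiliary state can account for only a few of them. Counts of this type, with hyperplanes in place of our convex sets, are used for neural networks; see for instance [11].

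Fix an order on $S$. To *explore* a pattern, start from the set $\{o\}$. At each step, examine the first unexamined state in the boundary of the current set, and add it to the set if it belongs to $C$. This examines exactly the states of $\bar C\setminus\{o\}$, in some order $y_1,y_2,\dots$. Each of them carries a label $A$, $B$ or $C$, and $y_j$ is determined by the labels seen before it. Two different patterns therefore have a first examined state at which their labels differ. We say that they *part with* those two labels.

**LEMMA 3.1.** *There are points $z_p$ in the interior of $\Omega$ with the following properties.*

(1) *$\xi_p(z_p)=0$, and $v(o;z)=\varphi(o)+\xi_p(z)^+$ for all $z$ near $z_p$.*

(2) *For $p\ne q$, the numbers $\xi_q(z_p)$ and $\xi_p(z_q)$ are nonzero. Both are negative if $p,q$ part with $\{A,C\}$, and both are positive if they part with $\{B,C\}$. They have opposite signs if $p,q$ part with $\{A,B\}$.*

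PROOF. Let $0<\eta<1$ and $p=(C,A,B)$. Put $\omega(o)=1$, $\omega(y_j)=\eta^j$, and $\omega=\eta^n$ off $\bar C$. Define $z_p$ by

$$\mu=\omega(\mathbf 1_A-\mathbf 1_B),\qquad v=\mathbb N\mu,\qquad \varphi=v-\omega\mathbf 1_{S\setminus(A\cup\{o\})},\qquad \psi=v+\omega\mathbf 1_{S\setminus B}.\tag{3.1}$$

Then $\varphi<\psi$ and $Pv=v-\mu$. So $v$ solves (1.1), and $v(o)=\varphi(o)=L_p(z_p)$.

(1) At $z_p$, and hence near it, we have $Pv<\varphi$ on $A$, $Pv>\psi$ on $B$, $\varphi<Pv<\psi$ on $C\setminus\{o\}$, and $Pv(o)<\psi(o)$. It follows that

$$v(o)=L_p(z)+\mathbb N_C(o,o)\,(v-Pv)(o),\qquad v(o)=\max\{\varphi(o),Pv(o)\}.$$

Thus $v(o)$ is at least as large as $L_p(z)$ and $\varphi(o)$, and equals one of them.

(2) Let $q=(C',A',B')$. For $y\in\bar C'$, let $G(y)>0$ be the expected number of visits to $y$ up to and including the exit time from $C'$. With the functions (3.1), Dynkin's formula gives

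$$\xi_q(z_p)=-\sum_{C'}G\mu-\sum_{A'}G\,(v-\varphi)+\sum_{B'}G\,(\psi-v).\tag{3.2}$$

The term of $y$ has modulus at most $G(y)\omega(y)$, and vanishes if $y$ has the same label in $p$ and $q$. Suppose that the patterns part at $y_j$. The term of $y_j$ is $\pm G(y_j)\eta^j$, and the other terms add up to $O(\eta^{j+1})$. The sign is negative when the ordered pair of labels in $(p,q)$ is $(A,C)$, $(C,A)$ or $(B,A)$. It is positive for $(B,C)$, $(C,B)$ and $(A,B)$. There are finitely many pairs of patterns, so one small $\eta$ serves for all of them. ∎

**LEMMA 3.2.** *Let $\mathcal P$ be a family of patterns, with points $z_p$ satisfying (1) and (2) of Lemma 3.1 for $p,q\in\mathcal P$. Suppose that a formula (1.3) of size $m$ holds near each of these points. Then $\mathcal P$ is the union of $2m$ classes, possibly empty. In $m$ of them any two members part with $\{A,C\}$, and in the other $m$ any two members part with $\{B,C\}$.*

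PROOF. For an auxiliary state $y$, let $\Gamma_y$ be the set of $z\in\mathbb R^{2n}$ for which it is optimal to stop at once in $y$. In the maximal problem it is given by

$$f_z(y)\ge E^y[f_z(Y_{\nu(D)})]\quad\text{for every set }D\text{ of states},\tag{3.3}$$

where $\nu(D)$ is the hitting time of $D$. In the minimal problem the corresponding inequalities are reversed. These are finitely many affine inequalities, so $\Gamma_y$ is a closed convex polyhedron.

In each problem the hitting time of $\{y;\ z\in\Gamma_y\}$ is optimal. Consequently, the right-hand side of (1.3) is affine near any $z$ which lies on the boundary of no $\Gamma_y$.

Move each $z_p$ slightly within the hyperplane $\{\xi_p=0\}$, so that it lies on no other hyperplane arising from these inequalities. All the hypotheses are preserved. By (1), $v(o;\cdot)$ is not affine near $z_p$, so $z_p$ is a boundary point of some $\Gamma_y$. A nonconstant defining inequality of $\Gamma_y$ is then tight at $z_p$, and its hyperplane must be $\{\xi_p=0\}$. Hence, for some sign $\varepsilon$,

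$$z_p\in\Gamma_y\subset\{\varepsilon\xi_p\ge0\}.$$

Put $p$ in the class $(y,\varepsilon)$. If $p$ and $q$ share this class, then $\varepsilon\xi_q(z_p)\ge0$ and $\varepsilon\xi_p(z_q)\ge0$. Property (2) completes the proof. ∎

**THEOREM 3.3.** *Under Assumption 2.1,*

$$\kappa\ge\frac12\max\left\{2^\ell,\ \sqrt{r/n}\right\}.\tag{3.4}$$

PROOF. Take a region with $|\partial C|=\ell$. Any two of its $2^\ell$ patterns part with $\{A,B\}$. Each class of Lemma 3.2 contains at most one of them, so $2\kappa\ge2^\ell$.

For the second bound, record during the exploration only whether each examined state is accepted into $C$ or rejected. The possible histories form a binary tree whose $r$ leaves are the nonempty regions. Its inner nodes lie on at most $n-1$ levels. Put $\theta=\sqrt{nr}\le r$, and call a node *heavy* if more than $\theta$ leaves lie below it. There are at most $(n-1)r/\theta$ heavy nodes.

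Associate one pattern with each region, by placing a rejected state in $B$ if it was rejected at a heavy node, and in $A$ otherwise. Two of these patterns part with $\{B,C\}$ if their histories branch at a heavy node, and with $\{A,C\}$ otherwise.

A class of type $\{A,C\}$ lies below a single node which is not heavy, so it has at most $\theta$ members. Next, $j$ leaves of a binary tree have $j-1$ distinct branching nodes. A class of type $\{B,C\}$ therefore has at most $1+(n-1)r/\theta\le nr/\theta=\theta$ members. Lemma 3.2 gives $r\le2\kappa\theta$. ∎

## 4. DECOMPOSITION BY ONE-STEP CONDITIONS

To verify a pattern, one must compare $Pv$ with the rewards on $\partial C$. For closed stopping sets this is a one-step test. In general it involves the whole game beyond $\partial C$. We show that the indicator of this test is a signed sum of indicators of one-step tests, taken from a list whose length is controlled by $\ell$. Signed sums of cones are a familiar device in polyhedral geometry [12].

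A *frame* $(C,T)$ consists of a region $C$, possibly empty, and a set $T\subset\bar C$ of $|\partial C|$ states, each marked with $\varphi$ or $\psi$. We require that a function on $\bar C$ which is harmonic on $C$ (that is, $h=Ph$ on $C$) and vanishes on $T$ be zero.

The functions on $\bar C$ which are harmonic on $C$ form a space of dimension $|\partial C|$. A frame therefore determines exactly one such function $h$ equal to the marked rewards on $T$. It is linear in $z\in\mathbb R^{2n}$, and its values on $\partial C$ can be made arbitrary by a choice of the marked rewards. The states of $T$ are allowed to lie inside $C$.

**LEMMA 4.1.** *Let $(C,T)$ be a frame and $w\in\partial C$. Extend $h$ to a function $u$ on $S$ by imposing, at each state outside $\bar C$, a chosen one of the equations $u=\varphi$, $u=\psi$, $u=Pu$. Then $Pu(w)-h(w)$ is a nonzero linear form in $z$.*

PROOF. Choose $z\in\mathbb R^{2n}$ vanishing outside $\bar C$ and such that $h=\mathbf 1_{\{w\}}$ on $\partial C$. Then $u\ge0$, and at every state other than $w$ either $u=0$ or $u=Pu$. If $Pu(w)=h(w)$, then $u\le Pu$ everywhere. This gives $u\le P^tu\to0$, contrary to $u(w)=1$. ∎

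Call $z$ *generic* if none of the finitely many forms of Lemma 4.1 vanishes at $z$.

Given a frame and a set $Z\subset S\setminus\bar C$, let $u$ be the solution of (2.3) with prescribed values $h$ on $\bar C$ and $\varphi$ on $Z$. The states outside $\bar C\cup Z$ are called *free*. At a generic $z$ we have $Pu\ne h$ everywhere on $\partial C$. For $W\subset\partial C$, define on $\Omega$

$$I(C,T,W,Z)=\mathbf 1\{\varphi\le h\le\psi\text{ on }\bar C,\quad Pu>h\text{ on }W\}.\tag{4.1}$$

If no state is free, then $u$ is just $h$ extended by $\varphi$. In that case (4.1) is the indicator of a set defined by linear inequalities, which we call a *one-step cone*.

**LEMMA 4.2.** *On the generic points of $\Omega$, every function (4.1) is a linear combination, with constant integer coefficients, of indicators of one-step cones.*

PROOF. We use induction on the number of free states. If there are none, or if $W=\emptyset$, then (4.1) is already such an indicator. Otherwise fix a free state $e$.

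*Step 1: larger frames.* An *extension* consists of

- a state $w\in W$;
- a region $C'\supset C\cup\{w\}$ whose other states are all free, and such that $e\in\partial C'$;
- a partition $A'\cup B'$ of the free states in $\partial C'\setminus\{e\}$.

Then $\partial C'$ is the disjoint union of $\partial C\setminus\{w\}$, $\{e\}$, $A'$, $B'$ and $Z\cap\partial C'$. Obtain $T'$ from $T$ by adding $A'$ and $Z\cap\partial C'$ with the mark $\varphi$, and $B'$ with the mark $\psi$. Thus $|T'|=|\partial C'|$.

The pair $(C',T')$ is a frame. Indeed, suppose that a function is harmonic on $C'$ and vanishes on $T'$. Since $(C,T)$ is a frame, the function vanishes on $\bar C$, and hence at $w$ and on all of $\partial C'\setminus\{e\}$. A path from $o$ to $e$ through $C'$ must pass through $w$. So the chain started at $w$ leaves $C'$ at $e$ with positive probability, and the function vanishes at $e$ as well. It is therefore zero.

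Let $h'$ and $u'$ be the functions belonging to $(C',T')$ and $Z'=Z\setminus\bar C'$. Note that $h'=h$ on $\bar C$. Put $W'=(W\setminus\{w\})\cup\{e\}\cup B'$ and

$$J=\mathbf 1\{\varphi\le h'\le\psi\text{ on }\bar C',\quad Pu'>h'\text{ on }W',\quad Pu'<h'\text{ on }A'\}.$$

At generic points, inclusion and exclusion gives

$$J=\sum_{A''\subset A'}(-1)^{|A''|}\,I(C',T',W'\cup A'',Z').\tag{4.2}$$

Each term has fewer free states than before. It therefore suffices to prove that, at generic points,

$$I(C,T,W,Z)=I(C,T,W,Z\cup\{e\})+\sum_{\text{extensions}}J.\tag{4.3}$$

*Step 2: varying the value at $e$.* Fix a generic $z$. We may assume $\varphi\le h\le\psi$ on $\bar C$, since otherwise every term of (4.3) is zero. Take $u_b$ and $b^*$ from Lemma 2.1 with $D=\bar C\cup Z$, and put

$$\Delta(b)=\min_{w\in W}\,[Pu_b(w)-h(w)].$$

This function is continuous and nondecreasing. By genericity it is nonzero at $b^*$ and at $\varphi(e)$. The two $I$-terms in (4.3) are $\mathbf 1\{\Delta(b^*)>0\}$ and $\mathbf 1\{\Delta(\varphi(e))>0\}$. Their difference is $1$ if $\Delta$ has a zero in $[\varphi(e),b^*]$, and $0$ otherwise.

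*Step 3: an extension gives a zero.* Suppose $J=1$, and put $b=h'(e)$. The function $u'$ equals $h$ on $\bar C$ and $\varphi$ on $Z$. It satisfies (1.1) at every originally free state other than $e$: on $C'\setminus\bar C$, $A'$ and $B'$ because $J=1$, and elsewhere by definition. Hence $u'=u_b$.

It follows that $\Delta(b)=0$, and that $w$ is the only state attaining the minimum. In particular $b\ne b^*$. Since $\varphi(e)\le b\le\psi(e)$ and $Pu_b(e)>b$, Lemma 2.1 gives $b\in[\varphi(e),b^*]$.

Moreover, $b$ determines the extension. Besides $w$, it determines $C'$ as the set reachable from $o$ within

$$C\cup\{w\}\cup\{y\text{ free};\ y\ne e,\ \varphi(y)\le Pu_b(y)\le\psi(y)\}.\tag{4.4}$$

The sets $A'$ and $B'$ are distinguished by $Pu_b<\varphi$ and $Pu_b>\psi$.

*Step 4: a zero gives an extension.* Suppose $\Delta(b)=0$ with $b\in[\varphi(e),b^*]$, so that $b<b^*$. Choose $w$ attaining the minimum, and define $C',A',B'$ as at the end of Step 3.

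If $e\notin\partial C'$, then $u_b$ agrees on $\bar C'$ with one of the functions of Lemma 4.1. It is the one with $u=Pu$ on $C'\setminus\bar C$, $u=\psi$ on $B'$, and $u=\varphi$ at the other states outside $\bar C$. Then $Pu_b(w)=h(w)$ contradicts genericity. So $e\in\partial C'$, and we have an extension.

The function $u_b$ is harmonic on $C'$ and has the marked values on $T'$. Hence $u_b=h'$ on $\bar C'$, and $u_b=u'$ on $S$. It lies between $\varphi$ and $\psi$. The strict inequalities in $J$ hold on $A'$ and $B'$ by construction, and at $e$ by Lemma 2.1. On $W\setminus\{w\}$ they hold weakly because $\Delta(b)=0$, and strictly by genericity for the frame $(C',T')$. Thus $J=1$.

Finally, the zeros of $\Delta$ in $[\varphi(e),b^*]$ form an interval. Each of them equals $h'(e)$ for one of finitely many extensions, so there is at most one. Hence $\sum J$ is $1$ if a zero exists and $0$ otherwise, which proves (4.3). ∎

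To pass from cones to stopping problems, say that a function has *cost* $m$ if it can be written as

$$F(z)=\xi_0(z)+\sum_y\lambda(y)V(y;z).$$

Here $\xi_0$ is linear, $\lambda\ge0$, and $V$ is the value function of a maximal stopping problem on at most $m$ transient states, with rewards linear in $z$.

**LEMMA 4.3.**

(1) *Linear forms have cost $0$, and costs add under nonnegative linear combinations.*

(2) *If $F$ has cost $m$ and $\xi$ is linear, then $\max(F,\xi)$ has cost $m+1$.*

(3) *If $v(o;\cdot)=F_1-F_2$ on $\Omega$, with costs $m_1$ and $m_2$, then $\kappa\le m_1+m_2+2$.*

PROOF. For (1), take the disjoint union of the chains. For (2), put $\Lambda=1+\sum\lambda$ and add a state $y_0$ with reward $(\xi-\xi_0)/\Lambda$ and transition probabilities $\lambda/\Lambda$. Then $\max(F,\xi)=\xi_0+\Lambda V(y_0)$.

For (3), write the difference $\xi$ of the two linear parts as $\xi^+-(-\xi)^+$. Each of these terms is the value of a one-state chain which dies at once. Add one such state to each problem, and normalize the weights to probabilities by scaling the rewards. Changing the sign of the second reward turns the subtracted supremum into an added infimum. ∎

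**THEOREM 4.4.** *Under Assumption 2.1,*

$$\kappa\le4n\,\min\left\{(6n/\ell)^{2\ell},\ 3^n\right\}.\tag{4.5}$$

PROOF. Let $K_1,\dots,K_M$ be the one-step cones. Each is determined by $\partial C$, $T$, the marks and $W$. Therefore

$$M\le\sum_{j\le\ell}4^j\binom nj^2\le4^\ell\Big(\sum_{j\le\ell}\binom nj\Big)^2\le(6n/\ell)^{2\ell}.$$

Of the $2|\bar C|+|W|$ inequalities defining a cone, at least $|T|\ge|W|$ are identities. After all identities are removed, $K_j$ is cut out of $\Omega$ by at most $2n$ inequalities $\xi\ge0$ or $\xi>0$, with nonzero linear forms $\xi$. Denote the set of these forms by $\Xi_j$.

For $z\in\Omega$, let $p(z)$ be the following pattern. Its region is the set reachable from $o$ within $\{\varphi\le Pv\le\psi\}$, and its boundary is divided according to $Pv<\varphi$ or $Pv>\psi$. Then $v(o;z)=L_{p(z)}(z)$.

Given $p=(C,A,B)$, take $Z=\emptyset$ and $T=\partial C$, marked $\varphi$ on $A$ and $\psi$ on $B$. The event $p(z)=p$ is equivalent to

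$$\varphi\le h\le\psi\text{ on }\bar C,\qquad Pu<h\text{ on }A,\qquad Pu>h\text{ on }B,$$

since either statement forces $u=v$. Expand its indicator as in (4.2) and apply Lemma 4.2. At generic points, $\mathbf 1\{p(z)=p\}$ is then a fixed linear combination of the $\mathbf 1_{K_j}$.

Now choose a generic $d=(\varphi_0,\psi_0)$ with $\varphi_0<0<\psi_0$, at which no form of any $\Xi_j$ vanishes. For every $z\in\Omega$, the ray $z+sd$, $s\ge0$, stays in $\Omega$ and is generic except at finitely many points. Along the ray $v(o;\cdot)$ is continuous, and it is zero for large $s$, because $v=0$ then solves (1.1). Apart from finitely many $s$,

$$-\frac{\partial}{\partial s}v(o;z+sd)=-L_{p(z+sd)}(d)=\sum_jc_j\mathbf 1_{K_j}(z+sd),\tag{4.6}$$

with constants $c_j$ independent of $z$. Letting $s\to\infty$ shows that the sum of the $c_j$ with $d\in K_j$ is zero.

Up to endpoints, the ray lies in $K_j$ for $a_j(z)<s<b_j(z)$, where

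$$a_j(z)=\max\Big(\{0\}\cup\Big\{-\frac{\xi(z)}{\xi(d)};\ \xi\in\Xi_j,\ \xi(d)>0\Big\}\Big),\qquad b_j(z)=\min\Big\{-\frac{\xi(z)}{\xi(d)};\ \xi\in\Xi_j,\ \xi(d)<0\Big\}.$$

Here $b_j=\infty$ exactly when $d\in K_j$. Integrating (4.6), we obtain for every $z\in\Omega$

$$v(o;z)=\sum_{j:\,d\notin K_j}c_j\big[(a_j-b_j)^+-(a_j-b_j)\big]-\sum_{j:\,d\in K_j}c_ja_j.\tag{4.7}$$

By Lemma 4.3, $a_j-b_j$ has cost $2n-1$ when $d\notin K_j$, while $(a_j-b_j)^+$ and $a_j$ have cost $2n$. Collecting the terms by the signs of their coefficients gives $\kappa\le(4n-1)M+2$. This implies the first bound.

For the second bound, partition $\Omega$ according to which of $Pv<\varphi$, $\varphi\le Pv\le\psi$ and $Pv>\psi$ holds at each state. There are at most $3^n$ nonempty parts. On each part, $p(z)$ is constant and $v$ solves a fixed linear system. The part is described by at most $2n$ linear inequalities on the solution of that system. The same integration applies with these parts in place of the $K_j$. ∎

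Theorems 3.3 and 4.4 together give (1.4).

## 5. RANDOM WALKS AND PRESCRIBED LOOK-AHEAD REGIONS

A region of a birth and death chain is an interval. Hence $\ell\le2$ and $\kappa=O(n^5)$, whatever the transition probabilities. Among random walks this is essentially the only polynomial case.

**COROLLARY 5.1.** *Fix a finitely supported step law on $\mathbb Z$ which is not concentrated at $0$. Start the walk at $0$, kill it on leaving $[-N,N]$, and let $S$ be the set of accessible states. As $N\to\infty$, we have $\kappa=O(N^5)$ if all nonzero steps have the same absolute value, and $\kappa=2^{\Theta(N)}$ otherwise.*

PROOF. In the first case $\ell\le2$. Otherwise there are steps $a,b$ with $0<|b|<|a|$. The set $C=\{0,a,2a,\dots\}\cap[-N,N]$ is a region. Its boundary contains $ja+b$ for $0\le j<\lfloor N/|a|\rfloor$. So $\ell\ge\lfloor N/|a|\rfloor$, and (3.4) and (4.5) apply. ∎

Both the base $2$ and the dependence on $n/\ell$ in (1.4) occur in simple examples.

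**COROLLARY 5.2.** *Suppose that from $o$ the chain enters one of $\ell$ disjoint paths, each with positive probability, runs through the $N$ states of that path, and dies. Then*

$$\kappa\ge\frac{(n/\ell)^{(\ell-1)/2}}{2\sqrt\ell}.$$

*For $N=1$, that is, for a game with two stages,*

$$2^{\ell-1}\le\kappa\le2^{\ell+1}+2\ell+2.$$

PROOF. The largest boundary has $\ell$ states, $n=\ell N+1$, and $r=(N+1)^\ell\ge(n/\ell)^\ell$. Both lower bounds follow from (3.4).

For $N=1$, put $F=P(\varphi^+)(o)$ and $G=P((-\psi)^+)(o)$. Then $Pv(o)=F-G$, so

$$v(o)=\max\{F,\varphi(o)+G\}-\max\{F,\psi(o)+G\}+\psi(o).$$

The function $F$ has cost $\ell$, and $G$ is a maximum of $2^\ell$ linear forms. Each of the two maxima therefore has cost $\ell+2^\ell$, and Lemma 4.3 gives the upper bound. ∎

The two terms in (1.2) are formed after the look-ahead regions have been found. One might hope for a small decomposition if the auxiliary problems were likewise allowed to depend on these regions. Put

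$$V_0=\varphi,\qquad V_k=\max(\varphi,PV_{k-1}),\qquad B_1^k=\{PV_{k-1}\le\varphi\}.$$

Define $B_2^k$ in the same way from $-\psi$. These are the $k$-Step Look Ahead regions of [3].

**THEOREM 5.3.** *Let $n\ge4$ and $P(x,y)=\beta/n$ for all $x,y$, where $0<\beta<1$. Fix distinct states $s_1,s_2\ne o$. Let $\Omega'$ be the set of $z\in\Omega$ for which*

$$B_1^1=S\setminus\{s_2\},\qquad B_2^1=S\setminus\{s_1\},\qquad B_i^k=\{s_i\}\quad(i=1,2;\ k\ge2).$$

*Every formula (1.3) which holds on $\Omega'$ has size at least $2^{n-4}$.*

PROOF. Take the $2^{n-3}$ patterns with $C=\{o\}$, $s_1\in A$ and $s_2\in B$. In (3.1), replace $\omega(s_1)$ and $\omega(s_2)$ by a common number $R>0$. Property (1) of Lemma 3.1 holds for any positive weights. Property (2) persists within this family, since the terms of $s_1$ and $s_2$ in (3.2) vanish.

The function $v-\mu$ is a constant proportional to $\sum_y\mu(y)$, which does not depend on $R$. Hence $z_p/R$ converges as $R\to\infty$. The limit has $\varphi=(1,-2)$ and $\psi=(2,-1)$ on $(s_1,s_2)$, and both rewards zero elsewhere.

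Put $\pi=\beta/n$. At the limit, $P\varphi=-\pi$ and $PV_1=\pi(1-\pi)>0$. Near the limit, for all $k\ge2$,

$$\max_{y\ne s_1}\varphi(y)<PV_1\le PV_{k-1}\le\beta\varphi(s_1)<\varphi(s_1).$$

So the regions $B_1^k$, $k\ge1$, are as prescribed throughout one neighborhood of the limit. By symmetry the same holds for $B_2^k$. These regions are unchanged by positive scaling, so every $z_p$ is interior to $\Omega'$ when $R$ is large.

Any two of our patterns part with $\{A,B\}$. Lemma 3.2 shows that a formula of size $m$ must have $2m\ge2^{n-3}$. ∎

All these bounds concern exact identities on finite transient chains. We have not determined whether $\kappa$ is always bounded by a polynomial in $r$. The largest exponential growth rate of $\kappa$ in $n$ also remains open; by (3.4) and (4.5), its base lies between $2$ and $3$.
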